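\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\Na}{\mathbf{a}}
\newcommand{\Nb}{\mathbf{b}}
\newcommand{\Nc}{\mathbf{c}}
\newcommand{\Nr}{\mathbf{r}}
\newcommand{\MA}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\St}{\mathrm{S}}
\newcommand{\chisf}{\chi^{sf}}
\newcommand{\set}[1]{\{#1\}}

\begin{document}
\title{Safety Costs at Most One Message in Russian Cards Problems with Large Hands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Safety in Russian Cards Problems}
\institute{}
\maketitle

\begin{abstract}
Players $A$, $B$ and $C$ hold $\Na$, $\Nb$ and $\Nc$ cards of a deck of $n=\Na+\Nb+\Nc+\Nr$ cards, where $d=\Nc+\Nr\ge1$. With one deterministic public announcement, $A$ must reveal her hand to $B$, while $C$ remains unsure, for each card that is not hers, whether $A$ holds it. Without this safety requirement, the optimal number of different messages is the chromatic number $\chi$ of the distance $d$ Johnson graph.

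We prove that if $\Na,\Nb\ge24d$, then $\chi+1$ messages suffice for a safe protocol. Under the weaker assumption $\Na,\Nb\ge3d+\kappa\ln(2d)$, with $\kappa$ an absolute constant, the optimal safe announcement has $\Theta(d\log(n/d))$ bits. For fixed $\Nc,\Nr$ and large $n$, we determine exactly which hand sizes admit a solution, and show that $(1+O(\log n/n))\chi$ messages suffice for all of them, and $\chi+1$ when $d=1$.
\end{abstract}

\section{Introduction}

A deal of cards gives the players correlated private inputs, and these can be used to communicate in secret from an adversary of unlimited computing power. Fischer and Wright~\cite{FW96} studied how to extract a secret key from a deal. In the \emph{Russian cards} problem~\cite{Dit03}, the secret is the deal itself. Players $A$, $B$, $C$ receive hands of sizes given by a public \emph{signature} $(\Na,\Nb,\Nc)$, and $\Nr$ of the $n$ cards stay undealt. An announcement of $A$ should be \emph{informative}, so that $B$ learns her hand, and \emph{safe}, so that $C$ cannot decide, for any card outside her own hand, whether $A$ has it.

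For $\Nc=1$ and $\Nr=0$ there are solutions in which $A$ announces a modular sum of her cards~\cite{CDFJS12}. For larger $\Nc$, designs and finite geometries give solutions for special families of signatures, in which $A$ usually picks her announcement at random~\cite{Albert05,CDFS15,SS14b}. Swanson and Stinson~\cite{SS14a} considered the number of different messages that a solution uses, and Landerreche~\cite{Lan17} asked whether a solution can be safe and optimal in this sense at once.

Our starting point is the work of Rajsbaum~\cite{Raj20} on deterministic protocols. Let $d=\Nc+\Nr$. He identifies the informative protocols with the proper colorings of the distance $d$ Johnson graph $J^d(n,\Na)$. Hence they need exactly $\chi$ messages, where $\chi$ is the chromatic number of this graph. The \emph{safe chromatic number} $\chisf$ is the corresponding minimum for protocols that are also safe. He presents two general results. For $d=1$ and $\Na,\Nb\ge3$, the sum of the cards modulo $n$ gives $\chisf\le n$; the general lower bound on $\chi$ is about $n/2$. For arbitrary constant $d$, the codes of Graham and Sloane~\cite{GS80} show that $\Theta(d\log n)$ bits are optimal for an informative protocol, with no guarantee of safety. A general safe and informative protocol for $d>1$ is left open. Further related work is discussed in Appendix~\ref{app:related}.

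\paragraph{The new approach.}
We begin with an arbitrary proper coloring, and make it safe by changing the colors of a sparse set of hands. The initial coloring may be an optimal one, so $\chisf$ can be compared with $\chi$ even though the value of $\chi$ is not known.

The main result, Theorem~\ref{th:main}, states that for every $d\ge1$,
\[
 \Na,\Nb\ge 24d\quad\Longrightarrow\quad \chi\le\chisf\le\chi+1 .
\]
There is no other condition on the size of the deck, and $C$ may hold a constant fraction of it. When $\Nr=0$ the hypothesis is best possible up to the constant $24$, because no solution exists unless $\Na,\Nb>\Nc$. The protocol also hides more than single cards: for any $\lfloor\min\set{\Na,\Nb}/24\rfloor$ cards that $C$ does not hold, she cannot rule out any subset of them as being the part held by $A$.

The constant can be lowered if one counts bits. By Theorem~\ref{th:bits}, if $\Na,\Nb\ge3d+\kappa\ln(2d)$ for a suitable absolute constant $\kappa$, then safety at most doubles the length of the announcement, and the optimal length is $\Theta(d\log(n/d))$ bits. Replacing $3$ by a smaller number would give constant weight codes exponentially larger than the Gilbert--Varshamov bound (Remark~\ref{rm:gv}).

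When $\Nc$ and $\Nr$ are fixed and $n$ is large, we treat all hand sizes. Theorem~\ref{th:fixed} shows that a solution exists whenever $\Na\ge d+2$ and $\Nb\ge\Nc+2$, and determines exactly the remaining solvable cases, which depend on divisibility conditions. In every solvable case $\chisf=(1+O(\log n/n))\chi$. For $d=1$ and large $n$, the bound $\chisf\le\chi+1$ holds in every solvable case (Theorem~\ref{th:done}). Some cases of these two theorems use the large sets of designs of Keevash~\cite{Kee18}; the proofs of Theorems~\ref{th:main} and~\ref{th:bits} are elementary.

Two known ideas from graph theory are behind the recoloring. The first is Albertson's method for extending a precoloring~\cite{Alb98}: a vertex can be given any color, provided its neighbors of that color are moved to a spare color. The second is that a graph of small degree has an independent set meeting each of many large sets~\cite{Kor21}. We apply the second to a graph whose vertices are the possible recoloring steps. Allowing several spare colors gives a trade-off (Theorem~\ref{th:tradeoff}) that reaches the smallest hands.

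\subsubsection{Organization.}
Section~\ref{sec:model} defines the problem, and Section~\ref{sec:coloring} translates it into a coloring problem. Section~\ref{sec:bounds} gives necessary conditions and treats their equality cases. The recoloring argument is in Section~\ref{sec:recolor}. It is applied to arbitrary $\Nc+\Nr$ in Section~\ref{sec:general}, and to fixed $\Nc+\Nr$ in Section~\ref{sec:fixed}. Open questions are in Section~\ref{sec:concl}.

\section{The transmission problem}
\label{sec:model}

We use the model of~\cite{Raj20}. Section~\ref{sec:protocols} recalls it, and Section~\ref{sec:cells} restates safety in the form used in the proofs.

\subsection{Protocols}
\label{sec:protocols}

The deck is $D=\set{0,\dots,n-1}$, with $n=\Na+\Nb+\Nc+\Nr$. Throughout, $\Na,\Nb\ge1$, $\Nc,\Nr\ge0$ and $d=\Nc+\Nr\ge1$. A deal consists of disjoint sets $a,b,c\subseteq D$ of sizes $\Na,\Nb,\Nc$. Unless another player is named, a \emph{hand} is an $\Na$-subset of $D$. A set \emph{avoids} another if the two are disjoint. A \emph{protocol} is a publicly known map $P_A$ from the hands onto a set $\MA$ of messages.

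\begin{definition}[Informative and safe]
A protocol is \emph{informative} if, for every $\Nb$-set $b$, the hands avoiding $b$ have distinct messages. It is \emph{safe} if the following holds for every $\Nc$-set $c$, every card $y\notin c$, and every message $M$ of a hand avoiding $c$: among the hands with message $M$ that avoid $c$, one contains $y$ and one does not.
\end{definition}

A \emph{solution} is an informative and safe protocol. We write $\chisf$ for the least number of messages of a solution, with $\chisf=\infty$ if there is none. When $\Nr=0$, a solution solves the Russian cards problem in two steps, since $B$ can reply with the hand of $C$.

\subsection{Cells}
\label{sec:cells}

For disjoint $S,T\subseteq D$, let $Q(S,T)$ be the set of hands that contain $S$ and avoid $T$.

\begin{definition}[$\delta$-safety]
Let $1\le\delta\le\min\set{\Na,\Nb}$. A \emph{$\delta$-cell} is a set $Q(S,T)$ with $|S|\le\delta$ and $|S|+|T|=\Nc+\delta$. A protocol is \emph{$\delta$-safe} if every message occurs in every $\delta$-cell.
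\end{definition}

Thus, whatever $C$ holds and hears, and for any set $Y$ of $\delta$ other cards, all $2^\delta$ values of $a\cap Y$ remain possible for her. This implies the weak $\delta$-security of~\cite{SS14a}. Every $1$-cell contains a $\delta$-cell, so a $\delta$-safe protocol is $1$-safe. The binomial coefficient $\binom{p+q}{p}$ is nondecreasing in both $p$ and $q$, and hence every $\delta$-cell satisfies
\begin{equation}
\label{eq:cell}
 |Q(S,T)|=\binom{n-\Nc-\delta}{\Na-|S|}\ge\binom{\Na+\Nb-2\delta}{\Na-\delta}.
\end{equation}

\begin{lemma}[Safety characterization]
\label{lem:safe}
A protocol is safe if and only if it is $1$-safe.
\end{lemma}

\begin{proof}
The $1$-cells are the sets $Q(\set y,c)$ and $Q(\emptyset,c\cup\set y)$ with $|c|=\Nc$ and $y\notin c$. So a $1$-safe protocol is safe.

Conversely, consider a safe protocol and a message $M$. Call a $\Nc$-set \emph{compatible} if some hand with message $M$ avoids it. At least one set is compatible. If $c$ is compatible and $y\notin c$, safety gives a hand with message $M$ that avoids $c\cup\set y$. Therefore exchanging any card of $c$ for $y$ gives another compatible set. Any two $\Nc$-sets are connected by such exchanges, so all are compatible. Safety now says that $M$ occurs in every $1$-cell.\qed
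\end{proof}

\section{Protocols as colorings of Johnson graphs}
\label{sec:coloring}

Here we recall the coloring formulation and collect the graph parameters that we need.

The vertices of $J^d(n,\Na)$ are the hands, and distinct hands $a,a'$ are adjacent if $|a\setminus a'|\le d$. We omit the superscript when $d=1$. Two hands avoid a common $\Nb$-set exactly when $|a\cup a'|\le\Na+d$, that is, when $|a\setminus a'|\le d$. Hence a protocol is informative if and only if it is a proper coloring of $J^d(n,\Na)$; this is~\cite[Theorem~2]{Raj20}. By Lemma~\ref{lem:safe}, \emph{a solution is a proper coloring in which every color occurs in every $1$-cell}. In particular $\chi\le\chisf$, where $\chi=\chi(J^d(n,\Na))$.

Let $m=\min\set{\Na,n-\Na}$, and put
\[
 \Delta=\sum_{i=1}^{d}\binom{\Na}{i}\binom{n-\Na}{i},\qquad
 \mu=\binom md,\qquad \omega=\binom{n-m+d}{d}.
\]
The graph is regular of degree $\Delta$.

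\begin{lemma}
\label{lem:param}
Assume $\Na>d$. Then no vertex of $J^d(n,\Na)$ has more than $\mu$ pairwise nonadjacent neighbors, and
\[
 \mu\le\omega\le\chi\le\Delta+1\le\mu\omega,\qquad
 \Bigl(1+\frac n{2d}\Bigr)^d\le\omega\le\Bigl(\frac{en}{d}\Bigr)^d .
\]
In particular, $\log\chi=\Theta(d\log(n/d))$, with absolute constants.
\end{lemma}

\begin{proof}
We have $m>d$, since $n-\Na=\Nb+d$. Taking complements preserves $|a\setminus a'|$, so we may work in $J^d(n,m)$. The $m$-sets containing a given $(m-d)$-set form a clique of size $\omega$. The closed neighborhood of a vertex $w$ is the union of the $\mu$ cliques given by the $(m-d)$-subsets of $w$. This proves the first claim, as well as $\omega\le\chi$ and $\Delta+1\le\mu\omega$. Greedy coloring gives $\chi\le\Delta+1$, and $m\le n-m$ gives $\mu\le\omega$. The bounds on $\omega$ follow from $(p/d)^d\le\binom pd\le(ep/d)^d$, where $p=n-m+d$ lies between $n/2+d$ and $n$. The last claim follows from $\omega\le\chi\le\omega^2$ and $n>2d$.\qed
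\end{proof}

\section{Necessary conditions and boundary cases}
\label{sec:bounds}

This section deals with the smallest hands, where the color classes of a solution are forced to be designs.

A \emph{Steiner system} $\St(t,k,n)$ is a family of $k$-subsets of an $n$-set, called blocks, such that every $t$-subset lies in exactly one block. A \emph{large set} of $\St(t,k,n)$ is a partition of all $k$-subsets into such systems. Baranyai's theorem~\cite{Bar75} states that a large set of $\St(1,k,n)$ exists whenever $k$ divides $n$.

For $\Nr=0$, the conditions $\Na\ge\Nc+2$ and $\Nb>\Nc$ contained in the next lemma are due to Albert et al.~\cite{Albert05}; see~\cite[Section~4]{Raj20} for general $\Nr$.

\begin{lemma}
\label{lem:boundary}
There is no solution if $\Na\le d$ or $\Nb\le\Nc$. Moreover:
\begin{enumerate}
\item If $\Na=d+1$, a solution exists if and only if $\Nc=0$ and $\Na$ divides $n$.
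\item If $\Nb=\Nc+1$, a solution exists if and only if there is a large set of $\St(\Nb,\Nb+d,n)$.
\end{enumerate}
In both cases, $\chisf=\chi$ when a solution exists.
\end{lemma}

\begin{proof}
Fix a $\Nc$-set $c$ and $y\notin c$. If $\Na\le d$, the graph is complete. If $\Nb\le\Nc$, the hands avoiding $c$ avoid a common $\Nb$-set. Either way, the hands avoiding $c$ have distinct messages in an informative protocol, so no message occurs in both $Q(\set y,c)$ and $Q(\emptyset,c\cup\set y)$.

Let $\Na=d+1$. A protocol is then informative exactly when distinct hands with the same message are disjoint. Consider a solution. If $\Nc\ge1$, take a hand $a$, a $\Nc$-set $c\subset a$ and $y\in a\setminus c$. The only hand with message $P_A(a)$ that contains $y$ is $a$, which meets $c$. So this message is missing from $Q(\set y,c)$, contrary to Lemma~\ref{lem:safe}. Hence $\Nc=0$, every color class partitions $D$, and $\Na$ divides $n$. Conversely, under these two conditions, Baranyai's theorem gives a coloring whose classes are partitions of $D$, each into at least two hands. This is a solution. It has $\chi$ colors, because each color occurs in the clique of hands containing a fixed card.

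Let $\Nb=\Nc+1$. For each $\Nb$-set $b$, the set $Q(\emptyset,b)$ is both a $1$-cell and a clique. In a solution, each message therefore occurs in it exactly once. This says that the complements of the hands in each color class form an $\St(\Nb,\Nb+d,n)$. Conversely, given a large set, color each hand by the system containing its complement. Each color occurs exactly once in each clique $Q(\emptyset,b)$, so the protocol is informative and has $\chi$ messages. It remains to check the cells $Q(\set y,c)$. In a given system, let $W$ be the block containing $c\cup\set y$, and choose $y'\notin W$. The block containing $c\cup\set{y'}$ is different from $W$, so it does not contain $y$. Its complement belongs to $Q(\set y,c)$.\qed
\end{proof}

\begin{remark}[Complements]
Taking complements preserves proper colorings, but need not preserve safety when $\Nc=1$. The signature $(3,3,1)$ with $n=7$ has a solution. By Lemma~\ref{lem:boundary}, $(4,2,1)$ has none, as there is no large set of $\St(2,3,7)$. Both of the facts used here can be found in~\cite{SS14a}. Thus the duality stated in the arXiv version~\cite[Theorem~5]{Raj20} fails for $\Nc=1$. Our proofs use neither it nor its consequences.
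\end{remark}

\section{Making a proper coloring safe}
\label{sec:recolor}

The arguments of this section apply to any finite graph. Let $G=(V,E)$ have maximum degree $\Delta\ge1$, and suppose that no vertex has more than $\mu$ pairwise nonadjacent neighbors. We describe the two tools in Sections~\ref{sec:hit} and~\ref{sec:moves}, and combine them in Section~\ref{sec:tradeoff}.

\subsection{Independent sets that meet many sets}
\label{sec:hit}

Up to constants, the following is~\cite[Lemma~13]{Kor21}, which is proved there with the Local Lemma. We include a short proof using the hard-core distribution (see~\cite{DK25}).

\begin{lemma}
\label{lem:hit}
Let $H$ be a graph of maximum degree at most $h$, where $h\ge1$, and let $\ell\ge2$. Given at most $\ell$ sets of vertices, each of size greater than $e(h+1)\ln\ell$, some independent set of $H$ meets all of them.
\end{lemma}

\begin{proof}
Let $\lambda=1/h$. For $U\subseteq V(H)$, let $Z(U)$ be the sum of $\lambda^{|I|}$ over the independent sets $I\subseteq U$. For $v\in U$, let $U'=U\setminus\set v$, and obtain $U''$ from $U'$ by deleting the neighbors of $v$. Then
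\[
 Z(U)=Z(U')+\lambda Z(U'').
\]
In particular, deleting a vertex divides $Z$ by at most $1+\lambda$, and so $Z(U)\le(1+\lambda)^{h+1}Z(U'')$. It follows that
\[
 \frac{Z(U')}{Z(U)}\le1-\frac{\lambda}{(1+\lambda)^{h+1}}\le1-\frac1{e(h+1)} .
\]
Choose an independent set $I$ with probability proportional to $\lambda^{|I|}$. If $X$ is one of the given sets, deleting its vertices one at a time shows that
\[
 \Pr[I\cap X=\emptyset]=\frac{Z(V(H)\setminus X)}{Z(V(H))}\le\exp\Bigl(-\frac{|X|}{e(h+1)}\Bigr)<\frac1\ell .
\]
The union bound completes the proof.\qed
\end{proof}

\subsection{Recoloring moves}
\label{sec:moves}

Fix a proper coloring $\varphi:V\to K$ with $|K|=k$, and a set $F$ of $j\ge1$ spare colors, disjoint from $K$. A \emph{move} is a triple
\[
 (w,i,f)\in V\times(K\cup F)\times F .
\]
The move \emph{pins} $w$, and \emph{evicts} every neighbor $v$ of $w$ with $\varphi(v)=i$. It \emph{requests} color $i$ at $w$, and color $f$ at each evicted vertex. If $i\in F$, nothing is evicted. Two distinct moves \emph{conflict} if they pin the same vertex, or if one requests a color at some vertex and the other requests the same color at an adjacent vertex.

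The second part of the next lemma adapts the argument of Albertson~\cite{Alb98}.

\begin{lemma}
\label{lem:moves}
\begin{enumerate}
\item Each move conflicts with fewer than $j(k+j)+(\mu+1)\Delta(\Delta+j)$ moves.
\item If no two moves in a set $I$ conflict, there is a proper coloring $\psi:V\to K\cup F$ with $\psi(w)=i$ for all $(w,i,f)\in I$. It agrees with $\varphi$ at every vertex that no move of $I$ pins or evicts.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) There are $j(k+j)$ moves that pin the same vertex as the given move, including the move itself. The vertices that it evicts have the same color under $\varphi$, so they are pairwise nonadjacent. Hence it makes at most $\mu+1$ requests, each at a vertex with at most $\Delta$ neighbors. Finally, a given color $z$ is requested at a given vertex $v$ by at most $j+\Delta$ moves: those of the form $(v,z,f)$ with $f\in F$, and those of the form $(w,\varphi(v),z)$ with $w$ adjacent to $v$.

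(2) A vertex is pinned by at most one move of $I$; give each pinned vertex the color requested by that move. Give each vertex that is evicted but not pinned any one of the spare colors requested at it. Call all these vertices \emph{touched}, and keep $\varphi$ on the others.

Suppose that adjacent vertices $v,v'$ receive the same color $z$. At least one is touched, since $\varphi$ is proper. If both are touched, then $z$ is requested at both, and by the same move $(w,i,f)$, since there are no conflicts. But the vertices evicted by a move are pairwise nonadjacent, and if there are any, then $i\in K$ and so $i\ne f$. This case is therefore impossible. If only $v$ is touched, then $z=\varphi(v')\in K$. So $v$ is pinned by a move $(v,z,f)$. This move evicts $v'$, a contradiction.\qed
\end{proof}

\subsection{How many spare colors are needed}
\label{sec:tradeoff}

\begin{theorem}[Recoloring]
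\label{th:tradeoff}
Let $\cQ$ be a nonempty family of nonempty subsets of $V$, let $N$ be the smallest size of a member, and put
\[
 \rho=\frac{\Delta\ln\bigl((\Delta+1)|\cQ|\bigr)}{N}.
\]
If $\rho\le1/9$, then $G$ has a proper coloring with at most
\[
 \min\bigl\{\Delta+1,\ \chi(G)+\lceil14\mu\Delta\rho\rceil\bigr\}
\]
colors in which every color occurs in every member of $\cQ$.
\end{theorem}

\begin{proof}
Let $\ell=(\Delta+1)|\cQ|$. We first obtain the bound $\Delta+1$. Let $H$ have vertex set $V\times\set{0,\dots,\Delta}$. Join distinct pairs $(v,i)$ and $(v',i')$ if $v=v'$, or if $i=i'$ and $v,v'$ are adjacent in $G$. The degrees of $H$ are at most $2\Delta$. The $\ell$ sets $Q\times\set i$, with $Q\in\cQ$, have size at least
\[
 N\ge9\Delta\ln\ell>e(2\Delta+1)\ln\ell .
\]
By Lemma~\ref{lem:hit}, an independent set meets them all. It is a proper partial coloring of $G$ in which every color occurs in every $Q$. With $\Delta+1$ colors, it extends greedily to all of $G$.

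Now let $k=\chi(G)$ and $j=\lceil14\mu\Delta\rho\rceil\ge1$. By the first part we may assume $k+j\le\Delta$. Take a proper $k$-coloring $\varphi$ and a set $F$ of $j$ spare colors, and let $H$ be the conflict graph on the moves. By Lemma~\ref{lem:moves}(1), its degrees are less than
\[
 \Delta^2+2(\mu+1)\Delta^2\le5\mu\Delta^2 .
\]
Consider the sets of moves $Q\times\set i\times F$, for $Q\in\cQ$ and $i\in K\cup F$. There are at most $\ell$ of them, and each has size at least
\[
 jN\ge14\mu\Delta^2\ln\ell>e\cdot5\mu\Delta^2\ln\ell .
\]
Lemma~\ref{lem:hit}, with $h=5\mu\Delta^2-1$, gives a set of moves without conflicts that meets them all. In the coloring provided by Lemma~\ref{lem:moves}(2), each of the $k+j$ colors, including the spare ones, occurs in each $Q\in\cQ$.\qed
\end{proof}

\section{Safe transmission for arbitrary $\Nc+\Nr$}
\label{sec:general}

We apply Theorem~\ref{th:tradeoff} to $G=J^d(n,\Na)$, with $\mu$ as in Lemma~\ref{lem:param} and with $\cQ$ the family of $\delta$-cells. The resulting coloring is an informative and $\delta$-safe protocol. There are at most $3^n$ pairs of disjoint subsets of $D$, and $\Delta+1\le2^n$. Since $\ln6<2$,
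\begin{equation}
\label{eq:rho}
 \rho\le 2n\Delta/N .
\end{equation}
Section~\ref{sec:one} counts messages, and Section~\ref{sec:bits} counts bits.

\subsection{One additional message}
\label{sec:one}

\begin{theorem}[Main theorem]
\label{th:main}
Let $d=\Nc+\Nr\ge1$ and $\Na,\Nb\ge24d$. Then
\[
 \chi\le\chisf\le\chi+1 .
\]
Moreover, there is an informative protocol with at most $\chi+1$ messages that is $\delta$-safe for $\delta=\lfloor\min\set{\Na,\Nb}/24\rfloor$.
\end{theorem}

\begin{proof}
Let $\cQ$ be the family of $\delta$-cells. It suffices to show that $14\mu\Delta\rho\le1$, since this also gives $\rho\le1/9$.

Write $x=\min\set{\Na,\Nb}$, $z=\max\set{\Na,\Nb}$ and $u=\lfloor(z-\delta)/d\rfloor$. We have $x-\delta\ge23x/24\ge23d$, and so $u\ge23$. By~\eqref{eq:cell},
\begin{equation}
\label{eq:N}
 N\ge\binom{(u+23)d}{23d}\ge\binom{u+23}{23}^{d}.
\end{equation}
The second inequality counts the ways of choosing $23$ elements from each of $d$ groups of size $u+23$.

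Next, $z\le\frac{24}{23}(z-\delta)<\frac{24}{23}(u+1)d$. As $u\ge23$, this gives $z+2d\le1.2\,ud$. Since $n-m+d\le z+2d$ and $n\le2z+d$, we obtain
\[
 \omega\le(1.2\,eu)^d\qquad\text{and}\qquad n\le2.4\,ud .
\]
Lemma~\ref{lem:param} gives $\mu\Delta^2\le\omega^5$. Using~\eqref{eq:rho}, and then $67.2\,ud\le(67.2\,u)^d$ and $(1.2\,e)^5<370$,
\begin{equation}
\label{eq:upper}
 14\mu\Delta\rho\cdot N\le28\,n\,\omega^5\le67.2\,ud\,(1.2\,eu)^{5d}\le\bigl(25000\,u^6\bigr)^d .
\end{equation}
By~\eqref{eq:N} and~\eqref{eq:upper}, it remains to check that $\binom{u+23}{23}\ge25000\,u^6$ for $u\ge23$. At $u=23$, the left side exceeds $8\cdot10^{12}$ and the right side is below $4\cdot10^{12}$. Passing from $u$ to $u+1$ multiplies the left side by $1+23/(u+1)$, and the right side by $(1+1/u)^6\le1+7/u$, which is smaller.\qed
\end{proof}

This proof starts from an optimal coloring, and gives no efficient way to find one. Starting from an explicit coloring gives an efficient protocol. For a prime $q\ge n$, color each hand by the first $d$ elementary symmetric functions of its cards, modulo $q$. This is a proper coloring of $J^d(n,\Na)$ when $d<m$, by~\cite[Theorem~4]{GS80}; see also~\cite[Section~8]{Raj20}. Taking the least such prime gives
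\begin{equation}
\label{eq:gs}
 \chi\le q^d\le(2n)^d .
\end{equation}

\begin{corollary}
Fix $\Nc$ and $\Nr$. For $\Na,\Nb\ge24d$ and $n$ large enough, a solution with at most $q^d+1$ messages, where $q$ is the least prime with $q\ge n$, can be constructed and executed in deterministic time polynomial in $n$.
\end{corollary}

\begin{proof}
Use the coloring just described, with $k=q^d$ and $j=1$. Since $\mu\le n^d$ and $\Delta\le n^{2d}$, each move has $O(n^{5d})$ conflicts, and conflicts can be tested in polynomial time. There are $O(n^{2d+1})$ pairs $(Q,i)$ of a $1$-cell and a color. For each pair in turn, scan the hands $w\in Q$ until the move pinning $w$ to $i$ is new and conflicts with no earlier choice. This takes $O(n^{7d+1})$ trials, and succeeds because $|Q|=\Omega(n^{23d})$ by~\eqref{eq:cell}. Lemma~\ref{lem:moves}(2) gives a solution that differs from the initial coloring on a table of polynomial size. To decode, $B$ tries the $\binom{\Na+d}{d}$ hands that avoid his own.\qed
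\end{proof}

\subsection{The number of bits}
\label{sec:bits}

\begin{theorem}
\label{th:bits}
There is an absolute constant $\kappa$ such that, if $\Na,\Nb\ge3d+\kappa\ln(2d)$, then $\chisf\le\chi^2$. In this range the optimal announcement of a solution has $\Theta(d\log(n/d))$ bits, with absolute constants.
\end{theorem}

\begin{proof}
The second claim follows from the first and Lemma~\ref{lem:param}. Let $\cQ$ be the family of $1$-cells. For integers $s,t\ge3d$, define
\[
 R(s,t)=\binom{s+t}{s}\Big/\Bigl[\binom sd\binom{t+d}{d}\Bigr].
\]
The bounds $\binom{3d}{d}\le(27/4)^d$, $\binom{4d}{d}\le(256/27)^d$ and $\binom{6d}{3d}\ge64^d/(6d+1)$ give $R(3d,3d)\ge1/(7d)$. With $\eta=d/(s+1)\le1/3$, we have
\begin{align*}
 \frac{R(s+1,t)}{R(s,t)}&=\Bigl(1+\frac t{s+1}\Bigr)(1-\eta)\ge(1+3\eta)(1-\eta)\ge1+\frac d{s+1},\\
 \frac{R(s,t+1)}{R(s,t)}&=\frac{s+t+1}{t+d+1}\ge1+\frac{2d}{t+d+1}\ge1+\frac d{t+1}.
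\end{align*}
Put $z=\max\set{\Na,\Nb}$ and $\theta=(z+d)/(4d)$. Then
\[
 R(\Na,\Nb)\ge\frac1{7d}\prod_{i=3d+1}^{z}\Bigl(1+\frac di\Bigr)
 =\frac1{7d}\prod_{i=1}^{d}\frac{z+i}{3d+i}\ge\frac{\theta^d}{7d}.
\]
The last term in the sum defining $\Delta$ is the largest, so $\Delta\le d\binom{\Na}{d}\binom{\Nb+d}{d}$. By~\eqref{eq:cell}, $N\ge\binom{\Na+\Nb-2}{\Na-1}\ge\frac1n\binom{\Na+\Nb}{\Na}$. Also $n\le8d\theta$. Thus~\eqref{eq:rho} gives
\[
 \rho\le\frac{2dn^2}{R(\Na,\Nb)}\le896\,d^4\theta^{2-d}.
\]
If $\kappa\ge20$, then $\theta\ge1+(5\ln d)/d$, and so $\theta^{d-2}\ge d^{5-o(1)}$ as $d\to\infty$. Hence there is an absolute constant $d_0$ such that $\rho\le1/9$ for $d\ge d_0$. For these $d$, Theorem~\ref{th:tradeoff} and Lemma~\ref{lem:param} give $\chisf\le\Delta+1\le\chi^2$.

Finally, take $\kappa\ge20$ with $\kappa\ln2\ge21d_0$. For $d<d_0$ the hypothesis implies $\Na,\Nb\ge24d$, and Theorem~\ref{th:main} gives $\chisf\le\chi+1\le\chi^2$.\qed
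\end{proof}

\begin{remark}[The constant $3$]
\label{rm:gv}
Fix $\varepsilon>0$, and suppose that there is a solution with $\Nr=0$, $\Na=\Nb$ large, and $\Nc\ge(1/3+\varepsilon)\Na$. Then $n<3\Na$ by Lemma~\ref{lem:boundary}. All messages occur in any one $1$-cell, so there are at most $4^{\Na}$ of them. On the other hand, for $i=\lfloor\Na/3\rfloor$, Stirling's formula gives
\[
 \Delta\ge\binom{\Na}{i}\binom{\Na+\Nc}{i}
 \ge\binom{\Na}{i}\binom{\Na+i}{i}\Bigl(1+\frac{3\varepsilon}4\Bigr)^{i}
 \ge4^{\Na}e^{\Omega(n)}.
\]
The largest color class is a binary code of length $n$, constant weight $\Na$ and distance at least $2d+2$. It would exceed the Gilbert--Varshamov bound $\binom n{\Na}/(\Delta+1)$ by a factor exponential in $n$.
\end{remark}

\section{All hand sizes when $\Nc+\Nr$ is fixed}
\label{sec:fixed}

In this section $\Nc$ and $\Nr$ are fixed, and implied constants depend only on them. Section~\ref{sec:class} classifies the solvable signatures for large $n$, and Section~\ref{sec:done} sharpens the bound for $\Nc+\Nr=1$.

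Counting the blocks through an $i$-set shows that an $\St(t,k,n)$ can exist only if
\begin{equation}
\label{eq:div}
 \binom{k-i}{t-i}\ \text{ divides }\ \binom{n-i}{t-i}\qquad\text{for }0\le i<t .
\end{equation}
Keevash~\cite[Theorem~1.2, with $\lambda=1$]{Kee18} proved that for fixed $k\ge t\ge1$ and all sufficiently large $n$ satisfying~\eqref{eq:div}, there is a large set of $\St(t,k,n)$.

\subsection{The solvable signatures}
\label{sec:class}

Define the \emph{slack} of a signature by $g=\min\set{\Na-d-1,\ \Nb-\Nc-1}$.

\begin{theorem}
\label{th:fixed}
Fix $\Nc,\Nr$ with $d=\Nc+\Nr\ge1$. For all sufficiently large $n$, a solution exists if and only if one of the following holds.
\begin{enumerate}
\item $\Na\ge d+2$ and $\Nb\ge\Nc+2$, that is, $g\ge1$.
\item $\Nb=\Nc+1$, and~\eqref{eq:div} holds for $t=\Nb$ and $k=\Nb+d$.
\item $\Nc=0$, $\Na=d+1$, and $\Na$ divides $n$.
\end{enumerate}
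In cases 2 and 3, $\chisf=\chi$. In case 1,
\[
 \chisf\le\begin{cases}\chi+1&\text{if }g>d,\\ \chi+O(n^{d-g}\log n)&\text{if }1\le g\le d.\end{cases}
\]
In all three cases, $\chisf=(1+O(\log n/n))\chi$ and $\log_2\chisf=d\log_2n+O(1)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:boundary} and Keevash's theorem settle the signatures with $g\le0$. Let $g\ge1$. If $\Na,\Nb\ge24d$, then $g>d$ and Theorem~\ref{th:main} applies.

Otherwise $m<25d$ and $g<24d$. Then $\mu=O(1)$ and $\Delta=O(n^d)$. Let $\cQ$ be the family of $1$-cells, so $|\cQ|\le2n^{\Nc+1}$. The size of a $1$-cell is
\[
 \binom{n-\Nc-1}{\Na-1}=\binom{n-\Nc-1}{\Nb+\Nr}\qquad\text{or}\qquad
 \binom{n-\Nc-1}{\Na}=\binom{n-\Nc-1}{\Nb+\Nr-1}.
\]
Both $\Na-1$ and $\Nb+\Nr-1$ are at least $d+g$. Hence $N\ge\binom{n-\Nc-1}{d+g}=\Omega(n^{d+g})$, and
\[
 \rho=O(n^{-g}\log n),\qquad 14\mu\Delta\rho=O(n^{d-g}\log n).
\]
For large $n$ the first quantity is at most $1/9$, and the second is at most $1$ if $g>d$. Theorem~\ref{th:tradeoff} gives the bounds in case 1. The last sentence follows because $\chi=\Theta(n^d)$, by Lemma~\ref{lem:param} and~\eqref{eq:gs}.\qed
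\end{proof}

\subsection{The case $\Nc+\Nr=1$}
\label{sec:done}

For $d=1$, the only solvable signatures for which Theorem~\ref{th:fixed} does not give the bound $\chi+1$ are those of slack $1$. They can be handled directly.

\begin{theorem}
\label{th:done}
Let $\Nc+\Nr=1$ and let $n$ be sufficiently large. Then $\chisf\le\chi+1$ whenever a solution exists, and in particular for all $\Na,\Nb\ge3$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:fixed} we may assume $g=1$. Then either $m=\Na=3$, or $m=n-\Na=\Nc+3$. So $m\in\set{3,4}$. We color $J(n,m)$, whose vertices are the hands in the first case and their complements in the second.

Call a proper coloring of $J(n,m)$ \emph{rich} if every $(m-2)$-set lies in at least three $m$-sets of each color. These three sets are pairwise disjoint outside the $(m-2)$-set, because the coloring is proper. Therefore, for disjoint $X,Y\subseteq D$ with $|X|\le m-2$ and $|Y|\le2$, every color has a set that contains $X$ and avoids $Y$: extend $X$ to an $(m-2)$-set avoiding $Y$, and note that $Y$ meets at most two of the three sets. A $1$-cell $Q(S,T)$ has $|S|\le1$ and $|T|\le\Nc+1\le2$. Taking $(X,Y)=(S,T)$ in the first case and $(X,Y)=(T,S)$ in the second, we see that a rich coloring gives a solution.

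We use two rich colorings. The first is the sum modulo $n$, as in~\cite{CDFJS12,Raj20}. It is proper and has $n$ colors. The pairs of distinct cards with a given sum are pairwise disjoint, there are at least $n/2-1$ of them, and at most two meet a given $(m-2)$-set. So this coloring is rich for large $n$.

For the second, put $v=n-m+3$, and suppose that $v+p\equiv1$ or $3\pmod6$ for some $p\in\set{0,1,2}$. Then $\St(m-1,m,n+p)$ satisfies~\eqref{eq:div}, and Keevash's theorem gives a large set, which has $v+p-2$ systems. Delete $p$ points and all blocks containing any of them. What remains is a proper coloring of $J(n,m)$. Each $(m-2)$-set of remaining points lay in $(v+p-1)/2$ blocks of each system, and at most $p$ of these were deleted. So this coloring is rich as well.

For the lower bound, $J(n,m)$ contains a copy of $J(v,3)$. Triples of one color share no pair, so there are at most $\frac v3\lfloor\frac{v-1}2\rfloor$ of them. Dividing $\binom v3$ by this number gives $\chi\ge v-2$ for odd $v$, and $\chi\ge v-1$ for even $v$. These inequalities are strict for $v\equiv5$ and $v\equiv4\pmod6$, respectively, since $\frac v3\lfloor\frac{v-1}2\rfloor$ is then not an integer. We obtain the following table.
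\[
\begin{array}{l|c|c|c|c}
 v\bmod6&\ 1,3\ &\ 0,2\ &5&4\\ \hline
 \text{lower bound on }\chi&\ v-2\ &\ v-1\ &\ v-1\ &v\\
 \text{colors of a rich coloring}\ &v-2&v-1&v&\ n\le v+1
\end{array}
\]
In each column the difference is at most one.\qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

When $\Na,\Nb\ge24(\Nc+\Nr)$, the least number of messages of a deterministic solution is within one of the chromatic number of $J^{\Nc+\Nr}(n,\Na)$. In this range, every improved partition of the hands into constant weight codes gives a safe protocol with at most one more message, with no separate proof of safety.

We do not know whether the additional message is ever needed in this range. Nor do we know whether $\chisf\le\chi+1$ holds for all solvable signatures when $d\ge2$ is fixed and $n$ is large; the cases left open by Theorem~\ref{th:fixed} are those with $1\le g\le d$. For $\Na=\Nb$ and $\Nr=0$, Theorem~\ref{th:bits} gives solutions up to $\Nc=(1/3-o(1))\Na$, and the true threshold remains to be found.

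Finally, safety here only prevents $C$ from being certain. Our recoloring gives no control over the probabilities that she assigns to the cards. It would be interesting to know how many additional messages the almost perfect security of~\cite{LF17} requires.

\appendix
\section{Related work}
\label{app:related}

\subsection{Russian cards}

Albert et al.~\cite{Albert05} study a single informative and safe announcement, which corresponds to one color class here, and construct such announcements from designs. Randomly relabeling the cards turns one announcement into a randomized protocol. A deterministic protocol needs more, namely a partition of all hands into such classes. The geometric protocol of~\cite{CDFS15} is randomized, uses decks of prime power size, and protects sets of several cards.

Swanson and Stinson~\cite{SS14a} prove, for $\Nr=0$ and $\Na>\Nc$, that an informative protocol needs at least $\binom{n-\Na+\Nc}{\Nc}$ messages, with equality exactly for large sets of $\St(\Na-\Nc,\Na,n)$. The clique arguments in Lemmas~\ref{lem:param} and~\ref{lem:boundary} are of the same kind. They also obtain optimal solutions for $(3,n-4,1)$ from large sets of Steiner triple systems, a construction that the proof of Theorem~\ref{th:done} builds on. The Johnson graph viewpoint of~\cite{Raj20} is developed further in~\cite{LPR21,Pas21}. With more than two announcements, $C$ may hold more cards than $A$~\cite{CDFS13}; our impossibility results do not concern such protocols.

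\subsection{Graph coloring}

Albertson~\cite{Alb98} proved that any precoloring with $\chi(G)+1$ colors of vertices at pairwise distance at least four extends to a proper coloring of $G$ with these colors. Ojima, Saito and Sano~\cite{OSS13} allow closer pairs at the price of more colors. In Theorem~\ref{th:tradeoff} the precolored vertices are ours to choose, and only actual conflicts between moves are forbidden. Proper colorings in which every color meets each of a family of \emph{disjoint} sets are the subject of the strong chromatic number~\cite{Alon92}; the cells of the Russian cards problem overlap.

\end{document}
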